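\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathbb{E}_{\mathbb{T}}}
\newcommand{\EP}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Imputed Demographic Disparities Beyond $Z$-Estimation:\\ An Exact Criterion for the Dual-Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When race is imputed from proxies, the dual-bootstrap assesses a disparity estimate by resampling both datasets and refitting the imputation model. Its existing justification covers logistic regression with a fixed number of bounded proxies. We study models that add to logistic regression a ridge fit with an arbitrary bounded kernel, and we give a necessary and sufficient criterion for nominal coverage. The result needs no eigenvalue decay, no convergence rate for the imputations, and no relation between the two sample sizes. It also applies when the training and primary populations do not overlap and root-$n$ estimation is impossible. With overlap and a constant penalty, the criterion always holds. This yields valid inference in the logistic model with infinitely many proxies. When the criterion fails, coverage can fall to zero. We show that adding one Gaussian process draw to each bootstrap replicate then restores at least nominal coverage.
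\end{abstract}

\section{Introduction}

Many audits of racial disparities use records that do not list race. The analyst fits a race probability model on a separate training dataset and weights the outcomes in the primary dataset by the fitted probabilities. Both datasets contribute error to the result.

\citet{lu2024} account for both sources with their dual-bootstrap. Their main theorem shows that the estimate and its bootstrap analog are asymptotically normal when the race probability model is a fixed-dimensional logistic regression. The proof uses $Z$-estimation theory, with bounded data and a bounded parameter space. They leave open what happens for models outside that framework.

Such models raise three difficulties. Regularization introduces bias. A resample contains duplicates, which a flexible model can treat very differently from new observations. And the primary population may be concentrated where training data are scarce, so that the error is of larger order than $n^{-1/2}$.

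We make three contributions. First, for logistic regression followed by kernel ridge regression, we determine when the dual-bootstrap has nominal coverage (Theorem \ref{thm:main}). The criterion compares two explicit deterministic sequences. If it holds, the bootstrap is consistent at whatever rate the problem allows. If it fails, there are arbitrarily close race probability functions, with the same disparity, for which coverage tends to zero along a subsequence.

Second, we show that the criterion holds for every bounded kernel when the populations overlap and the penalty is constant (Corollary \ref{cor:overlap}). The zero kernel gives the logistic regression result of \citet{lu2024}, for two independent samples of any relative size and with only second moments. Another kernel covers the logistic model in infinite dimensions (Corollary \ref{cor:logit}).

Third, we give a perturbed dual-bootstrap that has at least nominal coverage whether or not the criterion holds. It requires no bound on the norm of the race probability function, and it is asymptotically exact in the setting of Corollary \ref{cor:overlap}.

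\section{Related Work}

Bootstrap theory with an infinite-dimensional first stage has mostly concerned root-$n$ estimators, under rate conditions on the fitted functions \citep{cheng2010,tang2024,lin2026}. \citet{chen2015} allow slower rates for sieve estimators under undersmoothing conditions. \citet{singh2023} give bootstrap confidence bands for kernel ridge regression, and \citet{christensen2026} bootstrap regressions on predicted labels. To our knowledge, no earlier result treats resampling and refitting for arbitrary bounded kernels, or gives a necessary and sufficient condition for coverage.

The closest work concerns point estimation. \citet{hmz2019} show that averaging a kernel ridge fit with a constant penalty, in our scaling, is efficient under overlap and regularity conditions. \citet{hw2021} show that minimax linear weights converge to a Riesz representer that need not be smooth. The expansion of the original estimate in Corollary \ref{cor:overlap} is in the same spirit, and our contribution there is the bootstrap. \citet{mou2023} determine the local minimax mean squared error for kernel models without overlap. We address coverage in that regime.

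We also borrow several ideas. Combining resampling with a draw from a prior is due to \citet{osband2018}. That a sufficiently rough Gaussian prior can give conservative intervals for linear functionals was shown in the white noise model by \citet{knapik2011}. Intervals that instead use a known norm bound are studied by \citet{armstrong2021}. Our treatment of duplicates adapts the leave-one-out argument for ridge regression \citep{mourtada2022}; duplicates are what break the bootstrap for matching \citep{abadie2008}. Finally, \citet{shalev2011} approximate sigmoids within a kernel space, and Corollary \ref{cor:logit} uses an exact variant of that idea.

\section{Setup and Notation}

The training dataset $\mathcal T$ consists of $n$ i.i.d.\ pairs $(Z_i,A_i)$ from a population $\mathbb T$. The primary dataset $\mathcal P$ consists of $N$ i.i.d.\ pairs $(Z_j',Y_j)$ from a population $\mathbb P$, independent of $\mathcal T$. Here $A$ is a binary race indicator, $Z$ holds the proxies, and $Y$ is the outcome. We let $n\to\infty$ and $N=N_n\to\infty$ at any relative rate.

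The function $p(z)=\Pr(A=1\mid Z=z)$ is common to both populations. Suppose $\pi=\EP[p(Z)]\in(0,1)$, and put
\[
\mu_1=\frac{\EP[p(Z)Y]}{\pi},\qquad \mu_0=\frac{\EP[\{1-p(Z)\}Y]}{1-\pi},\qquad \delta=\mu_1-\mu_0 .
\]
Under the usual condition $\EP[\mathrm{Cov}(A,Y\mid Z)]=0$, $\delta$ is the racial disparity. Given a fit $\hat p$, the weighting estimator of \citet{chen2019} is
\begin{equation}\label{eq:est}
\hat\delta=\frac{\sum_j\hat p(Z'_j)Y_j}{\sum_j\hat p(Z'_j)}-\frac{\sum_j\{1-\hat p(Z'_j)\}Y_j}{\sum_j\{1-\hat p(Z'_j)\}} .
\end{equation}

The race probability model has two parts. The first is $f_\theta(z)=\Lambda(\theta^\intercal x(z))$, where $\Lambda$ is the logistic function and $x(z)\in\mathbb R^q$. We allow $q=0$, in which case $f_\theta=1/2$. The second is a separable reproducing kernel Hilbert space $H$, with norm $\|\cdot\|$ and a measurable kernel satisfying $k(z,z)\le1$. Write $\phi(z)=k(z,\cdot)$, so that $h(z)=\ip{h}{\phi(z)}$. We fit $\hat\theta$ by maximum likelihood on $\mathcal T$ and set
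\begin{equation}\label{eq:fit}
\hat p=f_{\hat\theta}+\hat h,\qquad
\hat h=\arg\min_{h\in H}\sum_{i=1}^n\{A_i-f_{\hat\theta}(Z_i)-h(Z_i)\}^2+\kappa_n\|h\|^2 .
\end{equation}
The penalty $\kappa_n$ is deterministic, and the fitted values are not clipped to $[0,1]$. Estimates are set to zero when they are undefined.

\begin{assumption}[Specification]\label{as:spec}
We have $\EP[Y^2+\|x\|^2]<\infty$, and $\ET[xx^\intercal]$ is finite and nonsingular. Some $\theta_0$ solves $\ET[x(A-f_{\theta_0})]=0$, and $h_0=p-f_{\theta_0}\in H$.
\end{assumption}

\begin{assumption}[Identification]\label{as:id}
Every $h\in H$ that vanishes $\mathbb T$-almost surely also vanishes $\mathbb P$-almost surely.
\end{assumption}

Assumption \ref{as:id} is much weaker than overlap. For a continuous kernel on a Euclidean domain, it is enough that the support of the primary proxies lie in the support of the training proxies.

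\section{The Dual-Bootstrap}

\subsection{General Procedure}

One replicate is computed as follows.
\begin{enumerate}
\item Resample $\mathcal T$ with replacement, and refit both parts of \eqref{eq:fit} to obtain $\hat p^*$.
\item Resample $\mathcal P$ with replacement, and evaluate \eqref{eq:est} on it with $\hat p^*$ to obtain $\hat\delta^*$.
\end{enumerate}
Fix $\alpha\in(0,1)$. The interval $\mathcal I^*$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $\hat\delta^*$, given the data. This is the procedure of \citet{lu2024}.

The \emph{perturbed dual-bootstrap} adds one step to each replicate.
\begin{enumerate}\setcounter{enumi}{2}
\item Draw an independent centered Gaussian process $G$ with covariance $k$. Let $\hat G$ be the kernel ridge fit, with penalty $\kappa_n$, to its values at the original training proxies. Repeat the evaluation in step 2 with $\hat p^*+G-\hat G$ to obtain $\hat\delta^\dagger$.
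\end{enumerate}
We write $\mathcal I^\dagger$ for the resulting percentile interval. The added term is large only where the training data leave the model poorly determined.

\subsection{A Criterion for Validity}

Define
\[
U=\frac{Y-\mu_1}{\pi}+\frac{Y-\mu_0}{1-\pi},\qquad
\psi=\frac{p(Z)(Y-\mu_1)}{\pi}-\frac{\{1-p(Z)\}(Y-\mu_0)}{1-\pi}.
\]
The derivative of $\delta$ with respect to $p$ is represented in $H$ by $g=\EP[U\phi(Z)]$. With $\Sigma=\ET[\phi(Z)\otimes\phi(Z)]$, let
\begin{equation}\label{eq:scales}
u_n=(n\Sigma+\kappa_n)^{-1}g,\qquad s_n^2=n\ET[u_n(Z)^2],\qquad
r_n=s_n+n^{-1/2}+N^{-1/2},\qquad \beta_n=\kappa_n\|u_n\| .
\end{equation}
Informally, $r_n$ is the scale of the random error, and $\beta_n$ is the largest bias over the unit ball of $H$. Let $\rho_n$ be the value of $r_n+\beta_n$ when $U$ is replaced by $1$. It bounds the order of the error in estimating $\pi$, and it tends to zero.

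\begin{assumption}[Penalty]\label{as:pen}
We have $\inf_n\kappa_n>0$ and $\kappa_n=o(\sqrt n)$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\kappa_n\to\infty$;
\item[(b)] $\phi(Z)$ lies $\mathbb T$-almost surely in a compact subset of $H$;
\item[(c)] (overlap) for some $C$ and all $h\in H$, $|\EP h(Z)|+|\EP Yh(Z)|\le C\{\ET h(Z)^2\}^{1/2}$.
\end{enumerate}
\end{assumption}

The analyst can always arrange (a), for example with $\kappa_n=\log(n+1)$. Case (b) covers every continuous kernel on a compact set. Case (c) holds if the proxy distributions have a density ratio $\ell$ with $\ET[\ell^2\{1+\EP(Y\mid Z)^2\}]<\infty$.

\begin{assumption}[Denominators]\label{as:den}
$\delta\rho_n^2=o(r_n+\beta_n)$.
\end{assumption}

This makes the curvature of the ratios in \eqref{eq:est} negligible. It is automatic under overlap, when $\delta=0$, or when $\rho_n=O(r_n+\beta_n)$.

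To describe the variance, let $\dot f=\Lambda'(\theta_0^\intercal x)x$, $J=\ET[\dot fx^\intercal]$, and $\eta=J^{-1}x(A-f_{\theta_0})$. Put
\[
c_n=\EP[U\dot f]-n\ET[u_n\dot f],\qquad
\chi_n=u_n(Z)\{A-p(Z)\}+\frac{c_n^\intercal\eta}{n},\qquad
\sigma_n^2=n\ET[\chi_n^2]+\frac{\EP[\psi^2]}{N}.
\]
Always $\sigma_n=O(r_n)$. We call the problem \emph{nondegenerate} if $\liminf\sigma_n/r_n>0$. For example, this holds if $q=0$, $g\ne0$, $\EP[\psi^2]>0$, and $p$ is bounded away from $0$ and $1$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:spec}--\ref{as:den} hold.
\begin{enumerate}
\item[(i)] If the problem is nondegenerate and
\begin{equation}\label{eq:crit}
\beta_n=O(r_n),
\end{equation}
then $(\hat\delta-\delta)/\sigma_n\to\mathcal N(0,1)$ in distribution,
\[
\sup_t\left|\Pr(\hat\delta^*-\hat\delta\le t\mid\mathcal T,\mathcal P)-\Pr(\hat\delta-\delta\le t)\right|\overset{p}{\to}0,
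\]
and $\Pr(\delta\in\mathcal I^*)\to1-\alpha$.
\item[(ii)] Suppose \eqref{eq:crit} fails and $p$ is bounded away from $0$ and $1$. Then there are $h\in H$ of arbitrarily small norm such that replacing $p$ by $p+h$ leaves $\theta_0,\pi,\mu_0,\mu_1$ unchanged and gives $\liminf\Pr(\delta\in\mathcal I^*)=0$.
\item[(iii)] If the problem is nondegenerate, then $\liminf\Pr(\delta\in\mathcal I^\dagger)\ge1-\alpha$, whether or not \eqref{eq:crit} holds. The length of $\mathcal I^\dagger$ is $O_p(r_n+\beta_n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. A change of $p$ as in (ii) does not alter $r_n$, $\beta_n$, or $\rho_n$, and it moves $\sigma_n^2/r_n^2$ by $O(\|h\|)$. So, in a nondegenerate problem with $p$ bounded away from $0$ and $1$, \emph{the dual-bootstrap has nominal coverage for all such small changes if and only if \eqref{eq:crit} holds.} The criterion is weaker than the usual undersmoothing requirement $\beta_n=o(r_n)$.

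For bounded $\kappa_n$, the bound on the length in (iii) has order $\{\ip{g}{(n\Sigma+\kappa_n)^{-1}g}+1/n+1/N\}^{1/2}$. The first term has the form of the local minimax risk found by \citet{mou2023}.

\section{Special Cases}

Proofs for this section are in Appendix \ref{app:special}.

\subsection{Overlapping Populations}

Under overlap, there is a unique $w$ in the $L_2(\mathbb T)$-closure of $H$ with $\EP[Uh]=\ET[wh]$ for all $h\in H$. Let
\[
\chi=w(Z)\{A-p(Z)\}+(\EP[U\dot f]-\ET[w\dot f])^\intercal\eta .
\]

\begin{corollary}\label{cor:overlap}
Suppose Assumptions \ref{as:spec} and \ref{as:id} and the overlap condition hold, and $\kappa_n$ is bounded away from $0$ and $\infty$. Then
\[
\hat\delta-\delta=\frac1n\sum_{i}\chi(Z_i,A_i)+\frac1N\sum_j\psi(Z_j',Y_j)+o_p(n^{-1/2}+N^{-1/2}),
\]
and the same holds for $\hat\delta^*-\delta$ with sums over the resamples. If $\ET[\chi^2]$ and $\EP[\psi^2]$ are positive, the conclusions of Theorem \ref{thm:main}(i) hold, and $\mathcal I^\dagger$ also has limiting coverage exactly $1-\alpha$.
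\end{corollary}

No smoothness is asked of the outcome regression or the density ratio. When $k\equiv0$, identification and overlap are vacuous and $\hat p$ is the logistic regression fit. This is the case treated by \citet{lu2024}.

\subsection{Infinitely Many Proxies}

\begin{corollary}\label{cor:logit}
Let $Z$ take values in the unit ball of a separable Hilbert space. There is one kernel with $k(z,z)\le1$ whose space $H$ contains $\Lambda(\ip{\vartheta}{\cdot})-1/2$ for every $\vartheta$. With this kernel and $q=0$, the condition $h_0\in H$ therefore holds for every logistic model, and Theorem \ref{thm:main} and Corollary \ref{cor:overlap} apply under their remaining assumptions.
\end{corollary}

This requires neither sparsity of $\vartheta$ nor any decay rate for the covariance spectrum of $Z$. The fit used is \eqref{eq:fit}, rather than penalized maximum likelihood.

\subsection{Populations Without Overlap}\label{sec:nooverlap}

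Let $\nu$ be the spectral measure of $\Sigma$ at $g$. Suppose that $N\asymp n$ and $\nu((0,t])\asymp t^\gamma$ as $t\downarrow0$. For $1<\gamma<2$, we have $r_n\asymp n^{-1/2}$, and \eqref{eq:crit} holds exactly when $\kappa_n=O(n^{1-1/\gamma})$. For $0<\gamma<1$, overlap fails, and \eqref{eq:crit} holds exactly when $\kappa_n=O(1)$. In that case $r_n\asymp n^{-\gamma/2}$.

For a concrete instance, let $Z$ be an angle that is uniform in the training population. Take $q=0$ and
\[
k(z,z')=\tfrac14\sum_{j\in\mathbb Z}(1+j^2)^{-1}\cos\{j(z-z')\},
\]
and let $p\in H$ be bounded away from $0$ and $1$. Suppose that the primary population lives at finitely many locations, across which the mean of $Y$ is not constant, and that $\EP[Y^2]<\infty$. The two proxy distributions are then mutually singular, and $\gamma=1/2$.

With a constant penalty, the dual-bootstrap has nominal coverage at the rate $n^{-1/4}$. With any diverging penalty of order $o(\sqrt n)$, it fails as in Theorem \ref{thm:main}(ii). The perturbed interval is valid in both cases.

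\section{Discussion}

For the models studied here, the dual-bootstrap succeeds exactly when the worst-case regularization bias is at most of the order of the random error. A constant penalty guarantees this under overlap. When it is in doubt, the perturbed procedure protects coverage, at the price of being conservative.

Several questions remain. Our results are asymptotic and hold for fixed populations; we do not claim uniformity over them. We do not treat a bounded penalty when both compactness and overlap fail. Nor do we cover clipped probabilities, data-driven penalties, adaptively grown random forests, or BISG with a growing number of geolocations. Any of these would be a useful extension.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Conventions}

We analyze the estimate and its bootstrap analog together. Let $I_1,\dots,I_n$ equal $1,\dots,n$ for the estimate, and let them be i.i.d.\ uniform on $\{1,\dots,n\}$ for the bootstrap. Put $W_i=\#\{a:I_a=i\}$. Let $P_N$ denote the average over $\mathcal P$ or over its resample. We write $\tilde\theta,\tilde p,\tilde\delta$ for the fits in either case.

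Stochastic orders refer to the joint law of the data and the resampling. By Markov's inequality, a term that is negligible in this sense is also negligible conditionally on the data, in probability. The operators $\ET$ and $\EP$ integrate over a new observation only. We drop the subscript $n$ from $\kappa,u,s,r,\beta,\rho,\sigma$, and $C$ denotes constants that do not depend on $n$.

We have $\E W_i=1$, $\E W_i^2\le2$, and $\E W_i^3\le5$. Hence, for centered Hilbert-valued $\xi_i=\xi(Z_i,A_i)$ and $m\le n$,
\begin{equation}\label{eq:mom}
\E\Big\|\sum_{a\le m}\xi_{I_a}\Big\|^2\le2n\,\ET\|\xi\|^2 .
\end{equation}
The same bound applies to the primary sample. By truncation, the law of large numbers holds with the weights $W_i$.

Let $H_0$ be the closure of the range of $\Sigma$. Its orthogonal complement consists of the functions that vanish $\mathbb T$-almost surely. By separability and Assumption \ref{as:id}, $\phi(Z)\in H_0$ almost surely in both populations. So $g$, $u$, and $\EP\phi(Z)$ lie in $H_0$, and we may replace $h_0$ by its projection on $H_0$.

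For $v\in H$, define $u_v,s_v,\beta_v$ by \eqref{eq:scales} with $v$ in place of $g$. Then
\begin{equation}\label{eq:pop}
s_v^2+\beta_v^2/\kappa=\ip{v}{u_v}\le\|v\|\beta_v/\kappa,\qquad \beta_v\le\|v\|,\qquad \beta_v\to0\ \text{ for } v\in H_0 .
\end{equation}
The limit follows from the spectral theorem, since $\kappa/n\to0$. In particular, $s_v\to0$ for $v\in H_0$, and $\rho\to0$.

Finally, let $\phi_i=\phi(Z_i)$, $S_m=\sum_{a\le m}\phi_{I_a}\otimes\phi_{I_a}$, $Q_m=(S_m+\kappa)^{-1}$, and $Q=Q_n$. Note that $\kappa Q_m$ is a contraction.

\subsection{An Expansion of the Estimate and Its Bootstrap Analog}

We establish seven statements in turn.

\step{(A) For $v\in H$, let $\Delta_v=(S_n-n\Sigma)u_v$. Then, with $C$ independent of $v$,}
\[
Qv=u_v-Q\Delta_v,\qquad \E\|\Delta_v\|^2\le Cs_v^2,\qquad \E\sum_iW_i^3(Qv)(Z_i)^2\le Cs_v^2 .
\]
\textbf{Consequently, $\E\|\kappa Qv\|^2\le2\beta_v^2+Cs_v^2$, which tends to zero for $v\in H_0$.}

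\begin{proof}
Take $m\in\{n-2,n-1,n\}$ and put $\Delta=(S_m-n\Sigma)u_v$. Since $v=(n\Sigma+\kappa)u_v$, we have $Q_mv=u_v-Q_m\Delta$. Also,
\[
\Delta=\sum_{a\le m}\{u_v(Z_{I_a})\phi_{I_a}-\Sigma u_v\}-(n-m)\Sigma u_v,\qquad \|\Sigma u_v\|^2\le\ET u_v^2 .
\]
So \eqref{eq:mom} gives $\E\|\Delta\|^2\le Cs_v^2$. Moreover,
\begin{equation}\label{eq:quad}
\sum_{a\le m}(Q_m\Delta)(Z_{I_a})^2=\ip{\Delta}{Q_mS_mQ_m\Delta}\le\ip{\Delta}{Q_m\Delta}\le\|\Delta\|^2/\kappa .
\end{equation}
It follows that
\begin{equation}\label{eq:first}
\E\sum_{a\le m}(Q_mv)(Z_{I_a})^2\le Cs_v^2 .
\end{equation}
This proves the claim when all $W_i=1$.

For the bootstrap, write $W^3=W+3(W)_2+(W)_3$ in falling factorials. For $j\in\{1,2\}$, let $E_j$ be the event that the last $j$ draws all equal $I_1$. Counting ordered tuples of equal draws gives
\[
\E\sum_i(W_i)_{j+1}(Qv)(Z_i)^2=(n)_{j+1}\,\E\big[1_{E_j}(Qv)(Z_{I_1})^2\big].
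\]
On $E_j$, we have $S_n=S_{n-j}+j\,\phi_{I_1}\otimes\phi_{I_1}$. By the Sherman--Morrison formula,
\[
|(Qv)(Z_{I_1})|=\frac{|(Q_{n-j}v)(Z_{I_1})|}{1+j\ip{\phi_{I_1}}{Q_{n-j}\phi_{I_1}}}\le|(Q_{n-j}v)(Z_{I_1})| .
\]
Given the data and the first $n-j$ draws, $E_j$ has probability $n^{-j}$. Since $(n)_{j+1}n^{-j}\le n-j$, exchangeability bounds the expectation by the left side of \eqref{eq:first} with $m=n-j$.
\end{proof}

\step{(B) For each fixed $h\in H$, $\kappa\ip{u}{h}=o(r+\beta)$.}

\begin{proof}
Since $u\in H_0$, we may assume $h\in H_0$. Given $\epsilon>0$, choose $v$ with $\|h-\Sigma v\|\le\epsilon$. Then
\[
\kappa|\ip{u}{h}|\le\epsilon\beta+\kappa|\ET[uv]|\le\epsilon\beta+\kappa n^{-1/2}\|v\|\,s ,
\]
and $\kappa n^{-1/2}\to0$.
\end{proof}

\step{(C) Under overlap, $nu\to w$ in $L_2(\mathbb T)$, $\beta^2=o(\kappa/n)$, and Assumption \ref{as:den} holds.}

\begin{proof}
Let $\iota:H\to L_2(\mathbb T)$ be the natural map, $K=\iota\iota^*$, and $\lambda=\kappa/n$. Then $\Sigma=\iota^*\iota$, $g=\iota^*w$, and $w$ is orthogonal to the kernel of $K$. By the spectral theorem and dominated convergence,
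\[
\iota(nu)=K(K+\lambda)^{-1}w\to w,\qquad \beta^2=\lambda\ip{w}{\lambda K(K+\lambda)^{-2}w}_{L_2(\mathbb T)}=o(\lambda).
\]
The same argument applies with $1$ in place of $U$. It gives $\rho^2=O(\kappa/n+1/N)=o(r)$.
\end{proof}

\step{(D) Let $\Delta=\Delta_g$ and $e=Qg-u$. Then $\sum_iW_i^2e(Z_i)^2=o_p(r^2)$. In cases (b) and (c), also $\|\kappa Q\Delta\|=o_p(r)$.}

\begin{proof}
Consider first cases (b) and (c). Let $\Pi_M$ project onto the first $M$ vectors of an orthonormal basis of $H_0$, or onto $H_0$ if there are fewer. By \eqref{eq:mom},
\[
\E\|\Delta-\Pi_M\Delta\|^2\le2n\ET\big[u^2\|\phi-\Pi_M\phi\|^2\big].
\]
After division by $r^2$, the limit superior in $n$ of the right side tends to zero as $M\to\infty$. In case (b), this holds because $\Pi_M\phi\to\phi$ uniformly on a compact subset of $H_0$. In case (c), it follows from $nu\to w$, $r^2\ge1/n$, and dominated convergence.

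For fixed $M$, (A) shows that $\kappa Q\Pi_M$ tends to zero in operator norm, in probability. Since $\|\Delta\|=O_p(r)$, we obtain $\|\kappa Q\Delta\|=o_p(r)$. Therefore $\ip{\Delta}{Q\Delta}=o_p(r^2)$. In case (a), this last bound follows directly from \eqref{eq:quad}.

In all cases, $e=-Q\Delta$ and \eqref{eq:quad} now give $\sum_iW_ie(Z_i)^2=o_p(r^2)$. By (A) and $\E W_i^3\le5$, we have $\sum_iW_i^3e(Z_i)^2=O_p(r^2)$. Apply the Cauchy--Schwarz inequality to these two sums.
\end{proof}

\step{(E) Along any sequence on which $\beta=O(r)$, we have $n\ET[\chi_n^2\,1\{|\chi_n|>\epsilon r\}]=o(r^2)$ for every $\epsilon>0$.}

\begin{proof}
It suffices to check this Lindeberg condition for each summand of $\chi_n$. The Cauchy--Schwarz inequality gives $\|c_n\|=O(1+\sqrt n\,s)=O(\sqrt n\,r)$. Since $\eta$ is fixed and square integrable, the condition holds for $c_n^\intercal\eta/n$.

The other summand is bounded by $|u(Z)|$. In case (a), $|u(z)|\le\beta/\kappa=o(r)$. In case (b),
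\[
u(z)^2\le\ip{\phi(z)}{(n\Sigma+\kappa)^{-1}\phi(z)}\,(s^2+\beta^2/\kappa).
\]
By \eqref{eq:pop}, the operators $(n\Sigma+\kappa)^{-1}$ are bounded and tend to zero strongly on $H_0$. The convergence is thus uniform on compact subsets, and the essential supremum of $|u|$ is $o(r)$. In case (c), the variables $(nu)^2$ are uniformly integrable by (C), and $r\ge n^{-1/2}$.
\end{proof}

\step{(F) $\tilde\theta-\theta_0=n^{-1}\sum_iW_i\eta_i+o_p(n^{-1/2})$.}

\begin{proof}
We use the basic corollary of \citet{hjort1993}. It states that if convex random functions equal $t^\intercal Jt/2-t^\intercal X_n+o_p(1)$ for each $t$, with $J$ positive definite and $X_n=O_p(1)$, then their minimizers equal $J^{-1}X_n+o_p(1)$.

Let $X_n=n^{-1/2}\sum_iW_ix_i\{A_i-f_{\theta_0}(Z_i)\}$, which is $O_p(1)$ by \eqref{eq:mom}. The increase in the negative log-likelihood from $\theta_0$ to $\theta_0+t/\sqrt n$ is
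\[
-t^\intercal X_n+\frac1n\sum_iW_i(t^\intercal x_i)^2\int_0^1(1-y)\,\Lambda'\big(\theta_0^\intercal x_i+y\,t^\intercal x_i/\sqrt n\big)\,dy .
\]
By dominated convergence and the law of large numbers, the second term tends to $t^\intercal Jt/2$ in probability. The matrix $J$ is positive definite by Assumption \ref{as:spec}.
\end{proof}

\step{(G) With $B_n=\kappa\ip{u}{h_0}$,}
\begin{equation}\label{eq:exp}
\tilde\delta-\delta=\{1+o_p(1)\}\Big\{\sum_iW_i\chi_n(Z_i,A_i)+P_N\psi-B_n\Big\}+o_p(r)+O_p(|\delta|\rho^2).
\end{equation}

\begin{proof}
Put $\varepsilon_i=A_i-p(Z_i)$, $D=f_{\tilde\theta}-f_{\theta_0}$, and $D_i=D(Z_i)$. Given the training proxies and the indices $I_a$, the $\varepsilon_i$ are independent, centered, and bounded by one. By (F), $\sum_iD_i^2\le\|\tilde\theta-\theta_0\|^2\sum_i\|x_i\|^2=O_p(1)$. Solving the ridge problem gives
\begin{equation}\label{eq:dec}
\tilde p(z)-p(z)=D(z)-(\kappa Qh_0)(z)+\sum_iW_i\,(Q\phi(z))(Z_i)\,(\varepsilon_i-D_i).
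\end{equation}

\emph{Primary sampling.} We first show that $\EP[(1+Y^2)(\tilde p-p)^2]=o_p(1)$. The term $D$ is handled by (F) and dominated convergence. The second term of \eqref{eq:dec} is bounded by $\|\kappa Qh_0\|=o_p(1)$. For the third, let $T(z)=\sum_iW_i^2(Q\phi(z))(Z_i)^2$. Its part involving $\varepsilon_i$ has conditional second moment at most $T(z)$. Its part involving $D_i$ has square at most $T(z)\sum_iD_i^2$. By (A) and \eqref{eq:pop}, $\E T(z)$ is bounded and tends to zero for $\mathbb P$-almost every $z$. Dominated convergence proves the claim.

Conditioning on the training fit and using \eqref{eq:mom}, we obtain, for $V\in\{1,U\}$,
\begin{equation}\label{eq:cross}
P_N[V(\tilde p-p)]=\EP[V(\tilde p-p)]+o_p(N^{-1/2}).
\end{equation}

\emph{Training error.} With $v=\EP[V\phi]$, equation \eqref{eq:dec} gives
\begin{equation}\label{eq:fun}
\EP[V(\tilde p-p)]=\EP[VD]-\ip{\kappa Qv}{h_0}+\sum_iW_i(Qv)(Z_i)(\varepsilon_i-D_i).
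\end{equation}
For $V=1$, (A) and (F) show that this is $O_p(\rho)$. Hence $\tilde\pi=P_N\tilde p$ satisfies $\tilde\pi-\pi=O_p(\rho)=o_p(1)$.

Now take $V=U$, so that $v=g$. By (A),
\[
\ip{\kappa Qg}{h_0}=B_n-\ip{\Delta}{\kappa Qh_0}=B_n+o_p(r).
\]
By (D), replacing $Qg$ by $u$ in the last sum of \eqref{eq:fun} costs $o_p(r)$. Here we use the conditional variance for the $\varepsilon_i$, and the Cauchy--Schwarz inequality for the $D_i$.

It remains to linearize $D$. Let $d=\|\tilde\theta-\theta_0\|$ and $R=D-\dot f^\intercal(\tilde\theta-\theta_0)$. Then $|R|\le d\|x\|\min(1,d\|x\|)$. Dominated convergence gives $\EP|UR|=o_p(n^{-1/2})$ and $\sum_iW_iR(Z_i)^2=o_p(1)$. As $\sum_iW_iu(Z_i)^2=O_p(r^2)$, it follows that $\sum_iW_iu(Z_i)R(Z_i)=o_p(r)$. Moreover,
\[
\sum_iW_iu(Z_i)\dot f(Z_i)-n\ET[u\dot f]=o_p(\sqrt n\,r).
\]
Indeed, the part with $\|x\|\le M$ is $O_p(Ms)$ by \eqref{eq:mom}. The remaining part has expected norm at most $2\sqrt n\,s\,(\ET[\|x\|^21\{\|x\|>M\}])^{1/2}$, and $M$ is arbitrary. Thus
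\[
\EP[UD]-\sum_iW_iu(Z_i)D_i=c_n^\intercal(\tilde\theta-\theta_0)+o_p(r).
\]
Combining these bounds with (F), \eqref{eq:cross}, and $\|c_n\|=O(\sqrt n\,r)$ yields
\begin{equation}\label{eq:L}
L:=P_N\psi+P_N[U(\tilde p-p)]=\sum_iW_i\chi_n(Z_i,A_i)+P_N\psi-B_n+o_p(r).
\end{equation}

\emph{The ratios.} Let $X_1=P_N[\tilde p(Y-\mu_1)]$ and $X_0=P_N[(1-\tilde p)(Y-\mu_0)]$. Then
\[
\tilde\delta-\delta=\frac{X_1}{\tilde\pi}-\frac{X_0}{1-\tilde\pi},\qquad
L=\frac{X_1}{\pi}-\frac{X_0}{1-\pi},\qquad
X_1+X_0=P_NY-\EP Y-\delta(\tilde\pi-\pi).
\]
Eliminating $X_1$ and $X_0$ gives the exact identity
\begin{equation}\label{eq:ratio}
\tilde\pi(1-\tilde\pi)(\tilde\delta-\delta)=\pi(1-\pi)L-(\tilde\pi-\pi)(P_NY-\EP Y)+\delta(\tilde\pi-\pi)^2 .
\end{equation}
The middle term is $o_p(N^{-1/2})$ and the last is $O_p(|\delta|\rho^2)$. Together with \eqref{eq:L}, this proves \eqref{eq:exp}.
\end{proof}

\subsection{Proofs of the Three Parts}

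\begin{proof}[Proof of (i)]
By (B), \eqref{eq:crit}, and Assumption \ref{as:den}, both $B_n$ and $\delta\rho^2$ are $o(r)$. Also $r\asymp\sigma$. So (G) gives
\begin{equation}\label{eq:lin}
\tilde\delta-\delta=\sum_iW_i\chi_n(Z_i,A_i)+P_N\psi+o_p(\sigma).
\end{equation}
The summands $\chi_n$ and $\psi/N$ are centered and satisfy the Lindeberg condition, by (E) and $\EP\psi^2<\infty$. Hence $(\hat\delta-\delta)/\sigma\to\mathcal N(0,1)$.

Subtract the two versions of \eqref{eq:lin}. Up to $o_p(\sigma)$, the difference $\hat\delta^*-\hat\delta$ is a sum of conditionally independent draws from the centered observed values of $\chi_n$ and $\psi/N$. The Lindeberg condition implies that the largest of these values is $o_p(\sigma)$. It also implies that the conditional variance of the sum is $\sigma^2\{1+o_p(1)\}$.

The conditional law of $(\hat\delta^*-\hat\delta)/\sigma$ therefore tends to $\mathcal N(0,1)$ in probability. P\'olya's theorem gives uniformity in $t$. The endpoints of $\mathcal I^*$ are $\hat\delta\pm\{z_{1-\alpha/2}+o_p(1)\}\sigma$, which gives the coverage.
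\end{proof}

\begin{proof}[Proof of (ii)]
Pass to a subsequence on which $\beta/r\to\infty$. By Assumption \ref{as:den}, $r'=r+|\delta|\rho^2$ is $o(\beta)$ there. Let $F\subset H$ be the finite-dimensional span of $\EP[\phi]$, $\EP[Y\phi]$, and the coordinates of $\ET[x\phi]$. Adding to $p$ a sufficiently small $h\in F^\perp$ keeps it in $[0,1]$, preserves $\theta_0,\pi,\mu_0,\mu_1$, and preserves all four assumptions.

By (B), the projection of $\kappa u$ on $F$ has norm $o(\beta)$. So the functionals $h\mapsto\kappa\ip{u}{h}/r'$ on $F^\perp$ have norms tending to infinity. By the uniform boundedness principle, they are unbounded at some $h\in F^\perp$.

For the race probability function $p+th$, the bias in (G) is $B_n'=B_n+t\kappa\ip{u}{h}$. The sequence $B_n'/r'$ is bounded for at most one $t$. Choose any other sufficiently small $t$, and a further subsequence on which $|B_n'|/r'\to\infty$. Along it, (G) gives
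\[
\hat\delta^*-\delta=-B_n'\{1+o_p(1)\}.
\]
With probability tending to one, both endpoints of $\mathcal I^*$ then lie within $|B_n'|/2$ of $\delta-B_n'$. The interval excludes $\delta$.
\end{proof}

\begin{proof}[Proof of (iii)]
Realize $G$ as an isonormal process on $H$, with $G(z)=G(\phi(z))$. Let $Q^\circ$ be the operator $Q$ for the original training dataset. The ridge formula gives
\[
G(z)-\hat G(z)=G(\kappa Q^\circ\phi(z)).
\]
For $V\in\{1,U\}$ and $v=\EP[V\phi]$, the bound \eqref{eq:mom}, (A), and dominated convergence give
\[
\E\|\kappa Q^\circ(P_N[V\phi]-v)\|^2\le\frac2N\,\E\,\EP\big[V^2\|\kappa Q^\circ\phi\|^2\big]=o(1/N).
\]
Hence $P_N[V(G-\hat G)]=G(\kappa Q^\circ v)+o_p(N^{-1/2})$.

For $V=1$, this is $O_p(\rho)$ by (A). For $V=U$, the leading term is $\tau\xi$. Here $\xi$ is standard normal and independent of the data and resamples, while
\[
\tau=\|\kappa Q^\circ g\|=\beta+O_p(s)
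\]
depends only on the original data. The identity \eqref{eq:ratio} holds for any fitted function. Applying it to $\hat p^*+G-\hat G$, and using (B) and Assumption \ref{as:den}, we find
\[
\hat\delta^\dagger=\hat\delta^*+\tau\xi+o_p(r+\beta).
\]

Every subsequence has a further subsequence on which $\beta/r$ is either bounded or tends to infinity. It suffices to treat these two cases.

In the first case, the proof of (i) applies. Since $\xi$ is independent of the resamples, the conditional law of $(\hat\delta^\dagger-\hat\delta)/(\sigma^2+\tau^2)^{1/2}$ tends to $\mathcal N(0,1)$. The endpoints of $\mathcal I^\dagger$ are
\begin{equation}\label{eq:ends}
\hat\delta\pm\{z_{1-\alpha/2}+o_p(1)\}(\sigma^2+\tau^2)^{1/2}.
\end{equation}
As $(\hat\delta-\delta)/\sigma\to\mathcal N(0,1)$, the limit inferior of the coverage is at least $1-\alpha$.

In the second case, (B) and (G) give $\hat\delta^*-\delta=o_p(\beta)$, and $\tau/\beta\to1$ in probability. The endpoints are $\delta\pm\{z_{1-\alpha/2}+o_p(1)\}\beta$, so the coverage tends to one. In both cases the length is $O_p(r+\beta)$.
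\end{proof}

\section{Proofs for the Special Cases}\label{app:special}

\begin{proof}[Proof of Corollary \ref{cor:overlap}]
By (C), Assumption \ref{as:den} holds, $r\asymp n^{-1/2}+N^{-1/2}$, $\beta=o(n^{-1/2})$, and $n\chi_n\to\chi$ in $L_2(\mathbb T)$. The expansions follow from (G) and \eqref{eq:mom}. If both variances are positive, the problem is nondegenerate and Theorem \ref{thm:main}(i) applies. By (A) and (D), $\tau\le\beta+\|\kappa Q^\circ\Delta_g\|=o_p(r)$. So \eqref{eq:ends} gives limiting coverage $1-\alpha$ for $\mathcal I^\dagger$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logit}]
Let $(\vartheta_j)_{j\ge1}$ be dense in the proxy space, and put $a_{jm}(z)=\Lambda^{(m)}(\ip{\vartheta_j}{z})/m!$ for $m\ge0$. On the strip $|\mathrm{Im}\,t|\le3/2$, we have $\mathrm{Re}\,e^{-t}\ge0$. So $\Lambda$ is analytic there and bounded by one, and Cauchy's estimate gives $|a_{jm}|\le(2/3)^m$. Define
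\[
\Phi(z)=\big(2^{-j}a_{jm}(z)\,z^{\otimes m}\big)_{j\ge1,\,m\ge0},\qquad k(z,z')=\ip{\Phi(z)}{\Phi(z')} .
\]
Then $k(z,z)\le\sum_j4^{-j}\sum_m(4/9)^m=3/5$. The space $H$ is separable and consists of the continuous linear functionals of $\Phi(z)$.

Given $\vartheta$, choose $j$ with $\|\vartheta-\vartheta_j\|\le1/2$. Taylor's series gives
\[
\Lambda(\ip{\vartheta}{z})=\sum_{m\ge0}\big\langle 2^{-j}a_{jm}(z)\,z^{\otimes m},\;2^j(\vartheta-\vartheta_j)^{\otimes m}\big\rangle .
\]
The coefficient sequence is square summable, so this function lies in $H$. Taking $\vartheta=0$ shows that the constant $1/2$ does too.
\end{proof}

\begin{proof}[Proof of the claims in Section \ref{sec:nooverlap}]
With $\lambda=\kappa/n$,
\[
s^2=\frac1n\int\frac{t}{(t+\lambda)^2}\,d\nu(t),\qquad \beta^2=\int\frac{\lambda^2}{(t+\lambda)^2}\,d\nu(t).
\]
Split the integrals at $\lambda,2\lambda,4\lambda,\dots$, and note that $\nu((\lambda,M\lambda])\asymp\lambda^\gamma$ for a large constant $M$. This gives $\beta^2\asymp\lambda^\gamma$ for $0<\gamma<2$. It also gives $s^2\asymp1/n$ for $\gamma>1$, and $s^2\asymp\lambda^\gamma/\kappa$ for $\gamma<1$. Comparing $\beta$ with $r$ yields the stated conditions. For $\gamma<1$, $ns^2$ is unbounded, so overlap fails by (C).

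In the angular example, each $j\in\mathbb Z$ contributes mass $t_j|\EP[Ue^{\mathrm{i}jZ}]|^2$ to $\nu$ at $t_j=1/\{4(1+j^2)\}$. Write $\EP[Ue^{\mathrm{i}jZ}]=\sum_la_le^{\mathrm{i}jz_l}$ over the primary locations. The $a_l$ are not all zero, because the mean of $Y$ is not constant. Over any $M$ consecutive values of $j$, the squared moduli sum to $M\sum_la_l^2+O(1)$. Hence $\nu((0,t])\asymp t^{1/2}$.

The same calculation with $1$ in place of $U$ gives $\rho\asymp r+\beta$, so Assumption \ref{as:den} holds. The kernel is continuous on a compact set, and the training proxies have full support, which gives Assumptions \ref{as:id} and \ref{as:pen}(b). Finally, $r\asymp s$ and $\sigma^2\ge s^2\inf p(1-p)$, so the problem is nondegenerate.
\end{proof}

\end{document}
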